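# Visible regeneration for diffusions with partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-atom of a split Markov process is defined through the state, so a controller with partial observations cannot tell when it is hit. We ask whether the splitting can be performed from the observations and independent coin tosses alone. For a smooth nondegenerate diffusion on a torus, observed in white noise through a generic smooth sensor, it can be performed exactly. A scalar sensor suffices in any dimension. In consequence, the hidden state can be stopped exactly in equilibrium, and two copies with different priors can be made to coalesce under a common control. If the diffusion is also reversible, the least expected regeneration time at signal amplitude $\varepsilon\to0$ is asymptotic to $\theta^*\log(1/\varepsilon)$, for an explicit spectral constant $\theta^*$. On $\mathbb R^d$ with bounded coefficients, no such splitting exists.

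## 1. Introduction

Borkar (2003) approaches ergodic control with partial observations by running two copies of the state under a common control until they reach a pseudo-atom in the sense of Athreya and Ney (1978) and Nummelin (1978). The controller does not see this happen, and its control reads the observations of only one copy. Equality of the state laws at that instant therefore does not by itself equate the later joint laws of state and control. (See Borkar, 2007, for a correction to the finite state version of the argument.) This suggests a question: *can the pseudo-atom be chosen so that the observer knows when it is hit?* In the Euclidean setting of that paper the answer is no. With smooth periodic coefficients it is generically yes, and in the reversible case we find the sharp price of a weak signal.

Strong stationary times (Aldous and Diaconis, 1987; Miclo, 2017) stop a process in equilibrium, but they use the state. For finite chains, Lovász and Winkler (1995) consider rules that use no observations at all. For finite hidden Markov chains, Kaijser (1975) and Kochman and Reeds (2006) use observation words whose kernels are approximately of rank one. We need a nonnegative mixture of such kernels to have rank exactly one, in infinite dimensions. The observability theory of van Handel (2009) and Kim and Mehta (2024) gives density statements for signed weights. Exact bilinear control of the heat equation (Alabau-Boussouira et al., 2022; Duca et al., 2024) uses an input that depends on the initial state, whereas one rule must here serve all initial states. We know of no earlier construction of exact regeneration from white noise observations.

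Section 2 formulates the problem and gives two obstructions. Section 3 proves an auxiliary estimate, with explicit dependence on the signal amplitude. Section 4 constructs the atom by following the process outwards from the middle of a time interval in both directions. Section 5 determines the sharp threshold as the signal vanishes.

## 2. The problem

Consider the system of Borkar (2003, Section 4), with a signal amplitude $\varepsilon\in(0,1]$:
$$dX_t=m(X_t,Z_t)\,dt+\sigma(X_t)\,dB_1(t),\qquad dY_t=\varepsilon h(X_t)\,dt+dB_2(t).\tag{1}$$
Here $B_1,B_2$ are Brownian motions, $B_1,B_2,X_0$ are independent, $h$ is $\mathbb R^r$-valued, and $a=\sigma\sigma^T$ is positive definite. Except in Lemma 2.1(a), the state space is $S=\mathbb R^d/(2\pi\mathbb Z)^d$. Except in Corollary 4.1, the control is frozen at a value $u_0$. We assume that $m(\cdot,u_0),\sigma,h$ are $C^\infty$.

Let $\mathscr L$, $P_t$, $\mu$ be the generator, semigroup and invariant law of $X$, and $\pi_t$ the filter. The transition density $p_t(x,z)$ with respect to $\mu$ is smooth and positive. It is $O(t^{-d/2})$ as $t\to0$ and tends uniformly to $1$ as $t\to\infty$. Put
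$$\ell=1+\log(1/\varepsilon).$$
Constants $c,C>0$ may change from line to line. Except in Theorem 4.1, they do not depend on $\varepsilon$.

A *visible atom* at time $t$ is a functional $F$ of $(Y_s,s\le t)$, with $0\le F\le1$ and $E_\mu F>0$, such that for some function $\kappa$ and probability $\nu$,
$$E_x[Ff(X_t)]=\kappa(x)\,\nu(f)\qquad\text{for all }x\text{ and all bounded continuous }f.\tag{2}$$
Its *mass* is $E_\mu F$. If the observer rings a bell with probability $F$, then given the bell, $X_t$ has law $\nu$ and is independent of $X_0$.

A *visible regeneration time* is an a.s. finite randomized stopping time $T$ of $Y$ such that, under every $P_x$, $X_T$ has law $\mu$ and is independent of $T$. Neither definition asks the filter itself to regenerate.

**Lemma 2.1.** *There is no visible atom, at any time, in either of the following cases:*

(a) *the state space is $\mathbb R^d$ and $m,\sigma,h$ are bounded;*

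(b) *$X$ is Brownian motion on the circle and $h$ is even.*

**Proof.** Let $P_0$ be the reference probability, under which $Y$ is a Brownian motion independent of $X$, and let $\Lambda_t$ be the Girsanov density. By Cauchy–Schwarz,
$$E[F\mid X]=E_0[F\Lambda_t\mid X]\ge\frac{(E_0\sqrt F)^2}{E_0[\Lambda_t^{-1}\mid X]}\ge(E_0\sqrt F)^2e^{-t\|h\|_\infty^2}>0.$$
In case (a), (2) would thus bound all the laws $P_t(x,\cdot)$ by one multiple of $\nu$. But these laws are not tight.

In case (b), reflect the path after it first hits $\{0,\pi\}$. This preserves its law and $h(X_\cdot)$, and changes the sign of $\sin X_t$. Hence $E_x[F\sin X_t]$ has the sign of $\sin x$, contradicting (2). □

Some condition on the sensor is therefore needed. Put $\Gamma(g,g')=\langle a\nabla g,\nabla g'\rangle$. Let $\mathscr G$ be the smallest set of functions that contains $h_1,\dots,h_r$ and is closed under $\Gamma$. From Section 3 on we assume:

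(†) There are $x_0\in S$, $c>0$ and a finite vector $H$ of elements of $\mathscr G$ with $|H(x)-H(x_0)|\ge c|x-x_0|$ for all $x\in S$.

This does not involve the drift, and it holds whenever $h$ is an embedding. The inequality survives, with a smaller $c$, under $C^1$-small perturbations of $H$. Applying this to translates of $H$, we see that it holds uniformly for all base points near $x_0$. The next lemma is in the spirit of Takens (1981).

**Lemma 2.2.** *For any $\sigma$ and $r\ge1$, there is an open dense set of $h\in C^\infty(S;\mathbb R^r)$ for which (†) holds and $h_1$ has a unique maximizer.*

**Proof.** Having a unique, nondegenerate maximum is an open dense property, and (†) is open by the preceding remark. It remains to show that (†) is dense.

Put $H_0=h_1$, $H_{j+1}=\Gamma(h_1,H_j)$, $H=(H_0,\dots,H_d)$ and $\zeta=a\nabla h_1$. By induction, for $j\ge1$,
$$\nabla H_j=2\nabla^{j+1}h_1(\zeta,\dots,\zeta,\cdot)+\text{terms with derivatives of }h_1\text{ of order}\le j.$$
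Fix $x_0$. Choosing the derivatives successively shows that $\det(\nabla H_0,\dots,\nabla H_{d-1})(x_0)$ is a nonzero polynomial in the jet of $h_1$ at $x_0$. After a small perturbation it does not vanish. Then $\zeta(x_0)\ne0$, and the inequality in (†) holds on an open ball $B$ about $x_0$, stably under further small perturbations.

The same triangular structure shows that $H(x_0)\in\mathbb R^{d+1}$ is a submersive function of the jet. Perturbations supported in $B$ leave the compact null set $H(S\setminus B)$ unchanged. So an arbitrarily small one moves $H(x_0)$ off this set, which gives (†). □

## 3. An estimate for the filter

Write $I(e)=\int\langle e(s),h(X_s)\rangle ds$. A *signal polynomial* on an interval is a finite sum
$$R=\sum_\alpha c_\alpha\prod_{j=1}^{n_\alpha}I(e_{\alpha j}),$$
where the $e_{\alpha j}$ are deterministic, supported in that interval, and of $L^2$ norm at most $1$. Its *degree* is $\max n_\alpha$ and its *size* is $\sum|c_\alpha|$. The imaginary noise used next is a standard device for unbiased estimation (Stefanski, 1989).

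**Lemma 3.1.** *If $R$ has degree at most $n$, where $n\ge1$, there is a functional $\hat R$ of the increments of $Y$ on the same interval such that*
$$E[\hat R\mid X]=R,\qquad\|\hat R\|_q\le\operatorname{size}(R)\,(C\sqrt{qn}/\varepsilon)^n\quad(q\ge2).$$
*Here $C$ depends only on $h$ and a bound on the length of the interval.*

**Proof.** Let $B'$ be an independent copy of $B_2$. Replace each $I(e)$ by
$$\varepsilon^{-1}\int\langle e,dY+i\,dB'\rangle=I(e)+\varepsilon^{-1}\int\langle e,dB_2+i\,dB'\rangle,$$
and average over $B'$. The result is real. The law of $B_2+iB'$ is invariant under multiplication by unit complex numbers, so nonconstant monomials in it have mean zero. The bound follows from Hölder's inequality and Gaussian moments. □

**Lemma 3.2.** *For $g\in\mathscr G$ there is $C$ with the following property. For each $\eta\in(0,\frac12]$ there is a signal polynomial $R$ on $[0,\eta]$, of degree at most $C$ and size at most $\eta^{-C}$, such that $\|R-g(X_0)\|_q\le Cq^C\eta$ for all $q\ge2$ and all initial laws.*

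**Proof.** For smooth $g$ we have $\|g(X_s)-g(X_0)\|_q\le Cq\sqrt s$ for $s\le1$. So for $g=h_i$ take $R=\eta^{-2}\int_0^{\eta^2}h_i(X_s)ds$.

Suppose the claim holds for $g,g'$. Let $n=\lceil\eta^{-2}\rceil$, $s_j=j/n^2$, and
$$V=n\sum_{j=0}^{n-1}\big(g(X_{s_{j+1}})-g(X_{s_j})\big)\big(g'(X_{s_{j+1}})-g'(X_{s_j})\big).$$
By Itô's formula, $V-n\int_0^{1/n}\Gamma(g,g')(X_s)ds$ is $n$ times the sum of two integrals over $[0,1/n]$, against $dg(X)$ and $dg'(X)$. Their integrands have $L^q$ norm at most $Cq/n$. Burkholder's inequality gives $\|V-\Gamma(g,g')(X_0)\|_q\le Cq^Cn^{-1/2}$.

Now replace each $g(X_{s_j})$ and $g'(X_{s_j})$ by its signal polynomial with parameter $n^{-3}$, shifted by $s_j$. This adds an error of at most $Cq^C/n$. The result lives on $[0,n^{-1}+n^{-3}]\subset[0,\eta]$ and has the required degree and size. □

We also need a fast decreasing polynomial (cf. Ivanov and Totik, 1990).

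**Lemma 3.3.** *For $K\ge2$ there is an even polynomial $\Psi\ge0$, of degree $D\in[K,CK\log K]$, with $\Psi(0)=1$ and $\Psi(v)\le\min(1,4e^{-K|v|})$ on $[-1,1]$.*

**Proof.** Let $\mathsf T$ be the Chebyshev polynomial of degree $n=\lceil2K\rceil$, and set
$$\Psi(v)=\prod_{j=1}^{\lceil\log_2K\rceil}\left(\frac{\mathsf T(1+4^{-j}-v^2)}{\mathsf T(1+4^{-j})}\right)^2.$$
Each factor is at most $1$ on $[-1,1]$. Since $\mathsf T(1+4^{-j})\ge\frac12(1+2^{-j})^n$, the $j$th factor is at most $4e^{-K|v|}$ when $2^{-j}\le|v|\le2^{1-j}$. For $|v|\le1/K$ we have $4e^{-K|v|}\ge1$. □

By the classical inequalities of Markov and Chebyshev, $|\Psi'|\le D^2$ on $[-1,1]$, $\Psi(v)\le(2|v|)^D$ for $|v|\ge1$, and the absolute values of the coefficients sum to at most $C^D$.

The next lemma uses the Carleman method of Fursikov and Imanuvilov (1996). We include the argument for the torus.

**Lemma 3.4.** *For each open ball $\omega\subset S$ there is $C_0$ such that, for large $N$ and continuous $g$ with $\|g\|_\infty\le1$ and $\|P_{1/N}g\|_\infty\ge e^{-N}$,*
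$$\max\{|P_sg(x)|:\tfrac1{5N}\le s\le\tfrac1N,\ x\in\bar\omega\}\ge e^{-C_0N}.$$

**Proof.** Use the Riemannian metric $2a^{-1}$, so that $\mathscr L-\Delta$ has order one. Take a smooth $\psi\ge0$ without critical points outside $\omega$, by moving those of a Morse function into $\omega$. With $\lambda\ge1$ and $A\ge2$ to be chosen, put
$$\varphi=e^{\lambda\psi},\quad\beta=16(1+\max\varphi),\quad K=AN,\quad\Phi(s,x)=K\big(\varphi(x)-\beta(Ns-\tfrac12)^2\big).$$
For smooth $v$ compactly supported in $(0,1/N)\times S$, we have $e^\Phi(\partial_s-\Delta)(e^{-\Phi}v)=\mathscr Av-\mathscr Sv$, where
$$\mathscr A=\partial_s+2\nabla\Phi\cdot\nabla+\Delta\Phi,\qquad\mathscr S=\Delta+|\nabla\Phi|^2+\Phi_s.$$
Integration by parts in $(s,x)$ gives
$$-2\int\mathscr Av\,\mathscr Sv=\int4\nabla^2\Phi(\nabla v,\nabla v)+\int\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)+\Phi_{ss}-\Delta^2\Phi\big)v^2,$$
$$\int\varphi|\nabla v|^2=-\int\varphi v\,\mathscr Sv+\int\big(\varphi|\nabla\Phi|^2+\varphi\Phi_s+\tfrac12\Delta\varphi\big)v^2.$$
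As $\nabla^2\varphi=\lambda^2\varphi\,d\psi\otimes d\psi+\lambda\varphi\nabla^2\psi$, the gradient term in the first identity is at least $-C_1K\lambda\int\varphi|\nabla v|^2$. Multiply the second identity by $(C_1+1)K\lambda$ and use Young's inequality. With $C_1,C_2$ independent of $\lambda$, this yields
$$\|\mathscr Av-\mathscr Sv\|^2\ge K\|\nabla v\|^2+\int\big[K^3\lambda^3\varphi^3(4\lambda|\nabla\psi|^4-C_2)-C_\lambda K^2N\big]v^2.$$
Fix $\lambda$ with $4\lambda|\nabla\psi|^4\ge C_2+2$ off $\omega$, and then take $A$ large. The first order part of $\mathscr L$ contributes at most $C(\|\nabla v\|^2+K^2\|v\|^2)$ and is absorbed. Thus
$$K^3\|v\|^2\le C\|e^\Phi(\partial_s-\mathscr L)(e^{-\Phi}v)\|^2+CK^3\|1_\omega v\|^2.$$

Take $v=e^\Phi\chi(Ns)P_sg$, where the cutoff $\chi$ is supported in $(\frac15,\frac45)$ and equals $1$ on $[\frac14,\frac34]$. Where $\chi'(Ns)\ne0$ we have $\Phi\le-K$. Where $|Ns-\frac12|\le\beta^{-1/2}$ we have $\Phi\ge0$, and the bound on $p_t$ gives $\|P_sg\|_2\ge cN^{-d/4}e^{-N}$. If $Q$ is the maximum in the statement, we obtain
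$$cN^{-1-d/2}e^{-2N}\le Ce^{-2K}+Ce^{2K\max\varphi}Q^2.$$
Since $K\ge2N$, this proves the lemma. □

**Lemma 3.5.** *For $b>0$ and $M\ge1$ there is $C$ such that, for all $\varepsilon$, all initial laws $\pi_0\ge\mu/M$ and all continuous $f$,*
$$\|P_tf\|_\infty\le e^{C\ell}\,E|\pi_t(f)|,\qquad t=b\ell.\tag{3}$$

**Proof.** Fix any $O>E|\pi_t(f)|$ and write $w(s,x)=P_sf(x)$. We claim that for large $N$, uniformly in $\varepsilon$, and $0\le s_0\le t/2-1/N$,
$$\|w(s_0+1/N)\|_\infty\le e^{-N}\|w(s_0)\|_\infty\quad\text{or}\quad\|w(s_0)\|_\infty\le Oe^{C\ell N\log^4N}.\tag{4}$$
Suppose the first alternative fails. Scale $f$ and $O$ so that $\|w(s_0)\|_\infty=1$.

*Step 1: a peak of $w$.* Apply Lemma 3.4 to a small ball about $x_0$. It gives $(s_1,x_1)$ with $|w(s_1,x_1)|\ge e^{-C_0N}$ and $1/5\le N(s_1-s_0)\le1$. Let $(s_*,x_*)$ maximize
$$|w(s,x)|\exp\{-AN|x-x_1|-AN^2(s_1-s)\}$$
over $[s_0,s_1]\times S$. Then $|x_*-x_1|+N(s_1-s_*)\le C_0/A$. For a large constant $A$, (†) therefore holds with base point $x_*$, and $s_*\ge s_0+1/(10N)$.

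Changing sign if necessary, we have $w_*:=w(s_*,x_*)\ge e^{-C_0N}$ and
$$|w(s,x)|\le w_*\exp\{AN|x-x_*|+AN^2(s_*-s)\},\qquad s_0\le s\le s_*.\tag{5}$$
The interior gradient estimate on a parabolic cylinder of radius $1/N$ now gives
$$w(s_*,x)\ge w_*/2\qquad\text{for }|x-x_*|\le c_1/N.\tag{6}$$

*Step 2: isolating the peak.* Scale $H$ so that $|H|\le\frac14$. Take $\Psi,D$ from Lemma 3.3 with $K=N\log^2N$, and put $\xi=X_{t-s_*}$. Lemma 3.2, with $\eta$ a large negative power of $D$, gives a vector $\tilde H$ of signal polynomials on $[t-s_*-\eta,t-s_*]$ whose error $\mathcal E=|\tilde H-H(\xi)|$ satisfies $\|\mathcal E\|_D\le D^{-4}$. Then
$$R=\Psi(|\tilde H-H(x_*)|)\ge0$$
is a signal polynomial of degree at most $CD$ and size at most $e^{CD\log D}$. Split $E[Rw(s_*,\xi)]$ into three parts.

- The event $\{\mathcal E>D^{-3}\}$ has probability at most $D^{-D}$. On it $R\le(4D^3\mathcal E)^D$, so it contributes at most $(4/D)^D$ in absolute value.
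- If $\mathcal E\le D^{-3}$ and $|\xi-x_*|>c_1/N$, then (†) and (5) give $R|w(s_*,\xi)|\le4w_*e^{(AN-cK)|\xi-x_*|}\le4w_*e^{-c\log^2N}$.
- On the remaining event the integrand is nonnegative by (6). It is at least $w_*/4$ when $|\xi-x_*|\le D^{-3}$. Since the law of $\xi$ dominates $\mu/M$, this part is at least $cD^{-3d}w_*$.

For large $N$ the last part dominates, so $E[Rw(s_*,\xi)]\ge e^{-CN}$.

*Step 3: passing to the observations.* For a bounded functional $G$ of the observations up to $t-s_*$, we have $E[Gw(s_*,\xi)]=E[G\pi_t(f)]$. Truncating $\hat R$ at any level $L>0$ gives
$$e^{-CN}\le E[\hat Rw(s_*,\xi)]\le LO+E[\hat R^2]/L.$$
By Lemma 3.1, $E\hat R^2\le e^{C\ell D\log D}$. Optimizing over $L$ gives the second alternative in (4).

*Step 4: iteration.* We sum over scales, as in Lebeau and Robbiano (1995). The function $y(s)=\ell^{-1}\log(\|w(s)\|_\infty/O)$ is nonincreasing. Let $L$ be large and $N=L^{3/4}$. While $y>L$, the second alternative in (4) is impossible. So $y$ falls from $2L$ to $L$ within time
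$$\lceil L\ell/N\rceil/N\le2\ell L^{-1/2}.$$
Over $L=2^jL_0$, $j\ge0$, these times sum to at most $7\ell L_0^{-1/2}$, which is below $t/2$ for a large constant $L_0$. Thus $y(t)\le L_0$, which is (3). □

## 4. The visible atom

For an integrable functional $F$ of the observations on $[0,t]$, define its *kernel*
$$\rho_F(x,z)=p_t(x,z)\,E_\mu[F\mid X_0=x,X_t=z].$$
If $F$ is bounded, $E[F\mid X]$ is continuous in the path by the Cameron–Martin formula, so the left side of (2) is continuous in $x$. It therefore suffices to find a bounded $F\ge0$ whose kernel is a.e. a nonzero product, and to divide it by its supremum.

Lengthening the interval by $s$ at each end, without using the new observations, replaces a kernel $\rho$ by
$$(\mathbf P_s\rho)(x,z)=\iint p_s(x,x')\,\rho(x',z')\,p_s(z',z)\,\mu(dx')\mu(dz').$$
This operation preserves products. Norms of kernels refer to $\mu\otimes\mu$.

**Lemma 4.1.** *For $b>0$ and $M\ge1$ there is $C$ with the following property. Let $F_0\ge0$ be a bounded functional on an interval of length $t_0$, with $E_\mu F_0=1$ and $\rho_{F_0}\ge1/M$, and let $\rho'$ be any integrable kernel. Lengthen the interval by $b\ell$ at each end. Then there is a functional $G$ of the increments of $Y$ on the two added pieces such that*
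$$|G|\le e^{C\ell}\|\rho'-\rho_{F_0}\|_1,\qquad\rho_{(1+G)F_0}=\mathbf P_{b\ell}\rho'.$$

**Proof.** Put $t=b\ell$ and place $F_0$ on $[t,t+t_0]$. For $0\le s\le t$ set
$$\mathbf X_s=(X_{t-s},X_{t+t_0+s}),\qquad\mathbf Y_s=(Y_t-Y_{t-s},\ Y_{t+t_0+s}-Y_{t+t_0}).$$
The time reversal of the stationary process $X$ is a diffusion with the same matrix $a$ and a smooth drift. By the Markov property, under $F_0\,dP_\mu$ the pair $(\mathbf X,\mathbf Y)$ is a system of the form (1) on $S^2$. Its diffusion matrix is $a\oplus a$, its sensor is $(h(x),h(z))$, and its invariant law is $\mu\otimes\mu$. Its initial density is $\rho_{F_0}$, and densities evolve by $\mathbf P_s$. Condition (†) holds with $(H(x),H(z))$ at $(x_0,x_0)$.

Let $\boldsymbol\pi_t$ be the filter of this system. By Lemma 3.5,
$$\boldsymbol\pi_t(f)\longmapsto\int f\;\mathbf P_t(\rho'-\rho_{F_0})\,d(\mu\otimes\mu),\qquad f\in C(S^2),$$
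is a well defined linear functional on a subspace of $L^1(\sigma(\mathbf Y))$, of norm at most $e^{C\ell}\|\rho'-\rho_{F_0}\|_1$. The Hahn–Banach theorem represents it by a functional $G$ of $\mathbf Y$ with the same bound. This says that $GF_0$ has kernel $\mathbf P_t(\rho'-\rho_{F_0})$. □

An observer of the state can achieve $\nu=\mu$ and a constant $\kappa$ exactly when $\kappa\le\bar\delta(t):=\min p_t$. Part (i) below compares the noisy observer with this one.

**Theorem 4.1.** *On the torus, assume (†) and fix $\varepsilon$.*

(i) *For each $\tau>0$ there is $C$ such that, for all large $t$, there is a visible atom with $\nu=\mu$ and constant $\kappa\ge1-C(1-\bar\delta(t-\tau))$.*

(ii) *If also $h_1$ has a unique maximizer $x^*$, then for every $t>0$ there is a visible atom, with $\nu=P_{t/2}(x^*,\cdot)$ and $\kappa$ proportional to $p_{t/2}(\cdot,x^*)$.*

**Proof.** (i) Use Lemma 4.1 with $2b\ell=\tau$, $t_0=t-\tau$, $M=2$, $F_0=1$ and $\rho'=1$. Since $\|p_{t_0}-1\|_1\le2(1-\bar\delta(t_0))$, we get $|G|\le\vartheta:=C(1-\bar\delta(t_0))$. For large $t$ we have $\vartheta\le1$. Take $F=(1+G)/(1+\vartheta)$.

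(ii) Put $s=t/4=b\ell$, $t_0=2s$ and $\rho'(x,z)=p_s(x,x^*)p_s(x^*,z)$. Fix $M$ with $\rho'\ge2/M$. Let $F_0$ have mean one and be proportional to
$$\min\Big\{L,\ \exp\Big(\frac n{\varepsilon\eta}(Y^1_{s+\eta}-Y^1_s)\Big)\Big\}.$$
For $L=\infty$, its conditional mean given $X$ is proportional to $\exp(n\eta^{-1}\int_s^{s+\eta}h_1(X_u)du)$. Let $L\to\infty$, then $\eta\to0$, then $n\to\infty$. The law of $(X_s,X_{s+\eta})$ under $F_0\,dP_\mu$ tends to the point mass at $(x^*,x^*)$. Hence
$$\rho_{F_0}(x,z)=E_\mu[F_0\,p_s(x,X_s)\,p_{s-\eta}(X_{s+\eta},z)]\longrightarrow\rho'(x,z)$$
uniformly. The constant in Lemma 4.1 does not depend on $F_0$, so we can arrange $|G|\le1$. Then $(1+G)F_0$ is bounded and nonnegative, with kernel $p_{2s}(x,x^*)p_{2s}(x^*,z)$. □

We can now carry out the coupling mentioned in the introduction. Wide sense admissible controls (Fleming and Pardoux, 1982) may use independent randomization. For a bounded running cost $k$, write $J_\alpha(Z,\pi)=E_\pi\int_0^\infty e^{-\alpha s}k(X_s,Z_s)ds$.

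**Corollary 4.1.** *On the torus, under (†), there is a visible regeneration time $T$ with exponential tails whose law does not depend on the prior. Given a wide sense admissible $Z$, let $\bar Z$ hold $u_0$ until $T$ and then apply $Z$ to the subsequent observation increments. For any two priors, the systems controlled by $\bar Z$ can be coupled so that they have the same $T$, the same control process, and the same state from time $T$ on. Moreover,*
$$|J_\alpha(\bar Z,\pi)-J_\alpha(Z,\mu)|\le2\|k\|_\infty ET\qquad\text{for all }\pi\text{ and }\alpha>0.$$

**Proof.** Apply the atom of Theorem 4.1(i) on successive intervals of length $t$, with independent coins, and stop at the first bell. By (2), $T/t$ is geometric with parameter $\kappa$, and $X_T$ has law $\mu$ and is independent of $(X_0,T)$. Under $P_0$, $T$ is a randomized stopping time of the Brownian motion $Y$, so $\bar Z$ is wide sense admissible.

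Draw $T$, and independently a system $(X',Y',Z)$ started from $\mu$. For each prior, draw the history up to $T$ from its conditional law given $T$ and $X_T=X_0'$, and continue it by $(X',Y',Z)$. This is the coupling. The bound follows from
$$J_\alpha(\bar Z,\pi)=E_\pi\int_0^Te^{-\alpha s}k(X_s,u_0)\,ds+E[e^{-\alpha T}]\,J_\alpha(Z,\mu).\qquad\square$$

## 5. The vanishing signal limit

In addition to (†), assume now that $P_t$ is self-adjoint on $L^2(\mu)$, whose inner product we write as $(\cdot,\cdot)$. Let $\delta_\varepsilon(t)$ be the supremum of the masses of visible atoms at time $t$, or $0$ if there are none. It is nondecreasing in $t$, since a visible atom remains one at later times.

Let $\mathscr M_{-1}=\{0\}$ and let $\mathscr M_0$ be the constants. Let $\mathscr M_{n+1}$ be the smallest closed subspace invariant under the semigroup that contains $\mathscr M_n$ and all $h_i\mathscr M_n$. These spaces grade the observable space of van Handel (2009) by the number of factors $h$.

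By self-adjointness there is an orthonormal basis $\phi_0=1,\phi_1,\dots$ adapted to them, with $\mathscr L\phi_j=-\lambda_j\phi_j$ and $0=\lambda_0<\lambda_1\le\cdots$. That is, either $\phi_j\in\mathscr M_{n_j}\ominus\mathscr M_{n_j-1}$, or $\phi_j$ is orthogonal to every $\mathscr M_n$, in which case we put $n_j=\infty$. Define
$$\theta^*=\sup_{j\ge1}\frac{2n_j}{\lambda_j}.\tag{7}$$

Expanding the Girsanov density in iterated integrals gives $E_\mu[Fg(X_0)f(X_t)]=E_0[F\,Q_t(g,f)]$, where
$$Q_t(g,f)=\sum_{k\ge0}\varepsilon^k\sum_{i_1,\dots,i_k}\int_{0<s_1<\dots<s_k<t}(g,P_{s_1}h_{i_1}P_{s_2-s_1}\cdots h_{i_k}P_{t-s_k}f)\,dY^{i_1}_{s_1}\cdots dY^{i_k}_{s_k}.\tag{8}$$
For unit vectors $f,g$, the $k$th term has $L^2(P_0)$ norm at most $(C\varepsilon\sqrt t)^k$. If $\phi\perp\mathscr M_{n-1}$, the terms of $Q_t(1,\phi)$ and $Q_t(\phi,1)$ with $k<n$ vanish. So for $t=O(\ell)$ and $\varepsilon\to0$,
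$$\|Q_t(1,\phi)\|_2+\|Q_t(\phi,1)\|_2=O(\varepsilon^n\ell^{n/2}).\tag{9}$$

**Lemma 5.1.** *$0<\theta^*<\infty$.*

**Proof.** Clearly $\theta^*\ge2/\lambda_1$. Apply (3) with $b=1$, $\pi_0=\mu$ and $f=\phi_j$. Since $E_\mu|\pi_t(f)|=E_0|Q_t(1,f)|$, (9) gives $e^{-\lambda_j\ell}=O(e^{C\ell}\varepsilon^n\ell^{n/2})$ for every finite $n\le n_j$. Here $C$ does not depend on $j$. Letting $\varepsilon\to0$ yields $n_j\le\lambda_j+C$. □

**Lemma 5.2.** *If $0<\theta<\theta^*$, then $\delta_\varepsilon(\theta\ell)\to0$ as $\varepsilon\to0$.*

**Proof.** Among the $j$ with $2n_j>\theta\lambda_j$, choose one with least $\lambda_j$, and write $\phi,\lambda,n$ for $\phi_j,\lambda_j,n_j$. Put $t=\theta\ell$, so that $\varepsilon^{2n}\ell^n=o(e^{-\lambda t})$. By minimality, $\lambda_i\ge\min(\lambda,2n_i/\theta)$ for every $i$. Thus the norm of $P_s$ on $\mathscr M_{l-1}^\perp$ is at most $e^{-s\min(\lambda,2l/\theta)}$.

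Consider the $k$th term of $Q_t(\phi,\phi)$ for $1\le k<2n$, and put $l=n-\lfloor k/2\rfloor$. Multiplication by $h_i$ is self-adjoint, so it maps $\mathscr M_p^\perp$ into $\mathscr M_{p-1}^\perp$. Each semigroup factor in (8) is separated from one of the two copies of $\phi$ by at most $\lfloor k/2\rfloor$ multiplications. We may therefore insert the projection onto $\mathscr M_{l-1}^\perp$ next to every such factor. The integrand is then at most $C(e^{-\lambda t}+\varepsilon^{2n-k})$, and the term has norm $o(e^{-\lambda t})$.

The terms with $k\ge2n$ sum to $O(\varepsilon^{2n}\ell^n)$. Hence $Q_t(\phi,\phi)=e^{-\lambda t}(1+o(1))$ in $L^2(P_0)$. Also $Q_t(1,1)=1+o(1)$.

A visible atom $F$ of mass $\delta$ satisfies, by (2),
$$\delta\,E_\mu[F\phi(X_0)\phi(X_t)]=E_\mu[F\phi(X_0)]\,E_\mu[F\phi(X_t)].$$
The left side is $\delta(\delta+o(1))e^{-\lambda t}$. The right side is $o(e^{-\lambda t})$ by (9). Both estimates are uniform in $F$, so $\delta\to0$ uniformly. □

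**Lemma 5.3.** *If $\theta>\theta^*$, then for small $\varepsilon$ there is a visible atom at time $\theta\ell$ with $\nu=\mu$ and a constant $\kappa$, which tends to $1$ as $\varepsilon\to0$.*

**Proof.** We cancel finitely many modes by polynomial weights and leave the rest to Lemma 4.1. Write $\theta=\theta_1+5b$ with $\theta_1>\theta^*$ and $b>0$. Let $C_b$ be the constant of Lemma 4.1 for $M=2$. Put
$$\Lambda=(C_b+1)/b,\qquad\mathscr I=\{j:\lambda_j\le\Lambda\},\qquad2\gamma=(\theta_1-\theta^*)\lambda_1.$$
By (7),
$$\varepsilon^{-2n_l}e^{-\lambda_l\theta_1\ell}\le\varepsilon^{2\gamma}\qquad\text{for all }l\ge1.\tag{10}$$

*Step 1: one polynomial for each mode.* For a signal polynomial $R$ on $[0,\tau]$, let $A_Rf(x)=E_x[Rf(X_\tau)]$. This is a bounded operator on $L^2(\mu)$. If $R$ has degree at most $n$, then $A_R$ is a sum of integrals of products of semigroup operators and at most $n$ factors $h_i$. So it maps $\mathscr M_l$ into $\mathscr M_{l+n}$.

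The space $\mathscr M_n$ is the closed span of the functions $P_{s_1}h_{i_1}\cdots P_{s_k}h_{i_k}1$ with $k\le n$. Concentrating the functions $e$ near single times shows that the $A_R1$, with $R$ of degree at most $n$, form a dense subspace of it. This subspace therefore has the same projection as $\mathscr M_n$ onto the finite dimensional span of $\{\phi_i\}_{i\in\mathscr I}$.

Hence for $j\in\mathscr I$ there is $R_j$ of degree at most $n_j$ such that $A_j:=A_{R_j}$ satisfies
$$(\phi_i,A_j1)=1_{\{i=j\}},\qquad i\in\mathscr I.$$
The $R_j$ live on a common interval $[0,\tau]$ and do not depend on $\varepsilon$.

*Step 2: cancelling the low modes.* Let $t_0=\theta_1\ell+2\tau$. Let $R_j'$ be $R_j$ evaluated on the reversed path $X_{t_0-\cdot}$, and set
$$G_0=\sum_{i,j\in\mathscr I}c_{ij}\,\varepsilon^{n_i+n_j}\hat R_i\hat R_j'.$$
By Lemma 3.1, $\|G_0\|_q\le C_q\max|c_{ij}|$. The two factors in each term are independent given $X$. By reversibility, $\hat R_i\hat R_j'$ has kernel
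$$\sum_{l\ge0}e^{-\lambda_l\theta_1\ell}(A_i\phi_l)(x)\,(A_j\phi_l)(z).$$
Thus $\rho_{1+G_0}-1$ is orthogonal to $\phi_{i'}\otimes\phi_{j'}$ for all $i',j'\in\mathscr I$ exactly when
$$c_{i'j'}+\sum_{i,j}c_{ij}\sum_{l\ge1}\varepsilon^{n_i+n_j-n_{i'}-n_{j'}}e^{-\lambda_l\theta_1\ell}(\phi_{i'},A_i\phi_l)(\phi_{j'},A_j\phi_l)=-1_{\{i'=j'\ne0\}}\,\varepsilon^{-2n_{i'}}e^{-\lambda_{i'}t_0}.$$
A nonzero summand has $n_{i'}\le n_i+n_l$ and $n_{j'}\le n_j+n_l$. By (10) and Cauchy–Schwarz, the sum over $l$ is at most $\varepsilon^{2\gamma}\|A_i\|\|A_j\|$ in absolute value. The right side is also $O(\varepsilon^{2\gamma})$. For small $\varepsilon$ the system therefore has a solution with $c_{ij}=O(\varepsilon^{2\gamma})$.

For this solution $E_\mu G_0=0$. The kernel $\rho_{1+G_0}$ is bounded uniformly in $\varepsilon$, because $E[G_0\mid X]$ and $p_{t_0}$ are. Every mode remaining in $\rho_{1+G_0}-1$ has an eigenvalue above $\Lambda$ in at least one variable. So
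$$\|\mathbf P_{b\ell}\rho_{1+G_0}-1\|_2\le Ce^{-\Lambda b\ell}.$$

*Step 3: exact cancellation.* Let $\bar G_0=G_01_{\{|G_0|\le\varepsilon^\gamma\}}$. The moment bounds give $E_\mu|G_0-\bar G_0|=O(\varepsilon^p)$ for every $p$. Regard $F_0=(1+\bar G_0)/E_\mu(1+\bar G_0)$ as a functional on the interval lengthened by $b\ell$ at each end. Then $F_0\to1$ uniformly, and for small $\varepsilon$,
$$\rho_{F_0}\ge\tfrac12,\qquad\|\rho_{F_0}-1\|_1\le Ce^{-(C_b+1)\ell}.$$
Lemma 4.1 with $\rho'=1$ gives $|G|\le Ce^{-\ell}$. The functional $(1+G)F_0$ tends to $1$ uniformly and has kernel exactly $1$. Divide it by its supremum. The total time used is $(\theta_1+4b)\ell+2\tau$, which is at most $\theta\ell$ for small $\varepsilon$. □

These lemmas give the sharp threshold.

**Theorem 5.1.** *Let $X$ be a smooth, nondegenerate, reversible diffusion on the torus, let (†) hold, and define $\theta^*$ by (7). Then*
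$$\lim_{\varepsilon\to0}\delta_\varepsilon\big(\theta\log(1/\varepsilon)\big)=\begin{cases}0,&0<\theta<\theta^*,\\1,&\theta>\theta^*.\end{cases}$$
*Furthermore, with the infimum taken over all visible regeneration times,*
$$\inf_T\sup_xE_xT\sim\theta^*\log(1/\varepsilon).$$

**Proof.** The first claim follows from Lemmas 5.2 and 5.3 and the monotonicity of $\delta_\varepsilon$.

For $\theta>\theta^*$, repeating the atom of Lemma 5.3 as in Corollary 4.1 gives $E_xT=\theta\ell/\kappa$, with $\kappa\to1$. Conversely, let $T$ be a visible regeneration time and $F=P(T\le t\mid Y)$. The strong Markov property gives
$$E_x[Ff(X_t)]=E_x[P_{t-T}f(X_T);\,T\le t]=P_x(T\le t)\,\mu(f).$$
So $P_\mu(T\le t)\le\delta_\varepsilon(t)$, and $E_\mu T\ge\theta\ell\,(1-\delta_\varepsilon(\theta\ell))$. Lemma 5.2 now gives the lower bound. □

If no nonconstant eigenfunction is orthogonal to all the $h_i$, then $\theta^*=2/\lambda_1$. In general the constant depends on the sensor as well as on the spectral gap. For $\mathscr L=d^2/dx^2$ on the circle, $h=(\cos x,\sin x)$ gives $\theta^*=2$. The sensor $h=(\cos2x,\sin2x,\cos3x,\sin3x)$ is also an embedding, but gives $\theta^*=4$: frequency $1$ first appears in $\mathscr M_2$, and frequency $j$ lies in $\mathscr M_{2j}$.
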